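\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\wmin}{w_{\mathsf{min}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\let\hat\widehat
\let\tilde\widetilde
\allowdisplaybreaks

\title{Finding the Clusters of a Bipartite Block Model\\ Whenever They Are Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bipartite stochastic block model, the right clusters are $k$ arbitrary, possibly tiny and overlapping, subsets of $n$ vertices. We prove that recovering them has no super-polynomial statistical--computational gap on any instance. If $m_*$ left vertices suffice to distinguish the model from every model with different clusters, then a single algorithm, given only $k$, finds the clusters exactly from $\mathrm{poly}(n,m_*)$ left vertices in polynomial time. No separation is assumed, and the left vertices need not be classifiable. For known edge probabilities we determine $m_*$, up to a polynomial, through the least eigenvalue of an explicit $k\times k$ matrix. This gives matching upper and lower bounds at every separation. In contrast, merely fitting a block model to data that come from one is NP-hard when identifiability is not assumed.
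\end{abstract}

\section{Introduction}

Many data sets are bipartite graphs in which each group of left vertices, say customers, favors its own set of right vertices, say products. The bipartite stochastic block model (B-SBM) of Neumann \cite{neumann} describes this with $k$ sets $V_1,\dots,V_k\subseteq[n]$. A left vertex of type $r$ is joined to each element of $V_r$ with probability $p$, and to every other right vertex with probability $q<p$. The task is to find the sets $V_r$ from $m$ left vertices.

The usual approach first clusters the left vertices, for instance by Mitra's algorithm \cite{mitra}, and then reads off the sets. Seif and Chen \cite{seif} proved that the first step is exact, under a mild density assumption, when
\begin{equation}\label{eq:old}
h\,\Delta_V\ \ge\ \frac{k(m+n)}{\wmin m}\,\mathrm{polylog}(m,n).
\end{equation}
Here $h=(p-q)^2/(2p(1-p))$, $\Delta_V=\min_{r\ne s}|V_r\triangle V_s|$, and $\wmin$ is the frequency of the rarest type. The right side of \eqref{eq:old} is at least $k^2$, however large $m$ is. More fundamentally, this approach needs each left vertex to reveal its type, although the sets can be identifiable long after that fails.

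We ask which instances can be solved efficiently. Up to polynomial factors, the answer is all those that can be solved at all.
\begin{itemize}
\item One polynomial-time algorithm recovers the sets of every instance from a number of left vertices polynomial in $n$ and in the statistical lower bound for that instance. It does not need $p$ or $q$ (Theorem~\ref{thm:main}).
\item For known $p,q$, this lower bound is polynomially equivalent to $1/(h\wmin\lambda)$, where $\lambda$ is the least eigenvalue of the matrix $(e^{-h|V_r\triangle V_s|})_{r,s}$ (Theorem~\ref{thm:formula}).
\item Up to factors polynomial in $n/\wmin$, the worst-case sample and time complexity at separation $\Delta_V$ is
\[
\Big(2+\frac{\log k}{h(\Delta_V+\log k)}\Big)^{\Theta(\log k)} .
\]
Knowing $p,q$ is unnecessary when $\Delta_V\ge C\log k$, and can be necessary when $\Delta_V\le\frac15\log k$ (Theorem~\ref{thm:sep}).
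\item Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm fits every B-SBM by a B-SBM with the same $p,q$ (Theorem~\ref{thm:hard}). So the first result cannot be obtained by fitting the model in general and then invoking identifiability.
\end{itemize}
The exponents of our polynomials are very large. The results concern what is possible in polynomial time, and spectral methods remain preferable when \eqref{eq:old} holds.

\subsection{Related Work}

\paragraph{Clustering.} Mitra's algorithm builds on the spectral method of McSherry \cite{mcsherry}. Optimal rates for bipartite models with few communities appear in \cite{zhou,nst}. With many components, sum-of-squares methods cluster at separation $k^{\gamma}$ for fixed $\gamma>0$ \cite{hl,kss}. Liu and Li \cite{liuli} reach polylogarithmic separation for translates of a Gaussian or Poincar\'e distribution. All of these results require classifiable samples. For spherical Gaussian mixtures without separation, improper density estimation is possible in polynomial time \cite{dk,dodao}. For Bernoulli mixtures whose means take three values, statistical query algorithms already need complexity $n^{\Omega(\log k)}$ \cite{cm}. For two values, Carpentier and Verzelen \cite{cv} give low-degree evidence of a polynomial gap for clustering the samples, so some polynomial loss is to be expected.

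\paragraph{Population recovery.} With known symmetric noise, $p,q=(1\pm\mu)/2$, our task is noisy population recovery \cite{drwy}. After Wigderson and Yehudayoff \cite{wy}, the dependence on $k$ was reduced to $k^{O(\log\log k+\log(1/\mu))}$ by Lovett and Zhang \cite{lz}, and to $k^{\tilde O(1/\mu^4)}$ by De, Saks and Tang \cite{dst}. These bounds do not improve with separation, and they are super-polynomial once $\mu\to0$. The \emph{worst-case} time and sample complexities of this problem are known to be polynomially related \cite{lz,dst}. That argument solves the problem on every prefix of the coordinates. It does not apply to individual instances, because a prefix of an easy instance can be hard (Remark~\ref{rem:prefix}).

\paragraph{Techniques.} We borrow several tools. Splitting a bit into independent weaker bits is the cloning of \cite{bbh}. Compressing a tensor one factor at a time, and using the result to test pairs of samples, is due to \cite{liuli}; see also \cite{dk}. Filtering out distant components before interpolating appears in \cite{lz}, and selecting with one copy of a sample while estimating with another appears in \cite{dodao}. Prefix search comes from \cite{drwy}, the comparison with erasures from \cite{pw,mp}, and the use of analytic continuation in population recovery from \cite{ms}. Three further steps make an instance-wise result possible. We clip two copies of a sample separately, which keeps a moment matrix of low rank however distant the components are. We score prefixes by a Christoffel-type formula that uses all coordinates. Finally, we tie both the algorithm and the lower bound to one kernel matrix.

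\section{Setup}

\textbf{Notation:} $C,c$ denote positive absolute constants, and $\log$ is to base $2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $|z|$ for the number of nonzero entries of $z$, and $\delta_{rs}$ for the Kronecker delta. Clipping is denoted $[y]_B=y\mathbf 1\{\|y\|\le B\}$. Running time counts real arithmetic operations, with biased coins and symmetric eigendecomposition as polynomial-time primitives.

\paragraph{(a) The model:} A model with $k$ clusters consists of distinct sets $V_1,\dots,V_k\subseteq[n]$, positive weights $w_r$ summing to one, and probabilities $0\le q<p\le1/2$. Let $x_r\in\{0,1\}^n$ be the indicator of $V_r$, and put $d_{rs}=|V_r\triangle V_s|$. For $x\in\{0,1\}^n$ let $P_x=\bigotimes_j\Ber(q+(p-q)x_j)$, and for a real function $f$ on $\{0,1\}^n$ let $P_f=\sum_xf(x)P_x$. We identify a vector in $\R^k$ with a function supported on $\{x_1,\dots,x_k\}$. The data matrix $A\in\{0,1\}^{m\times n}$ has independent rows. Each row has a hidden label $r\sim w$ and is drawn from $P_{x_r}$, so its law is $P=P_w$. The quantity $h$ defined above satisfies
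\[
2(p-q)^2\le h\le p-q\le 1/2 .
\]
If the labels are fixed, as in \cite{seif}, then $m'$ rows drawn with replacement agree with this model except with probability $m'^2/m$. Our upper bounds therefore carry over.

\paragraph{(b) The margin of identifiability:} Fix a model with $k\ge2$ clusters. A \emph{competitor} is a model with at most $k$ clusters whose family of sets is not $\{V_1,\dots,V_k\}$. Writing $P'$ for its row law, define
\[
\tau=\inf_{\text{all competitors}}\TV(P,P'),\qquad
\tau_0=\inf_{\text{competitors with the same }p,q}\TV(P,P')\ \ge\ \tau .
\]
The laws of $m$ rows are at distance at most $m\,\TV(P,P')$. Hence, if $m<1/(3\tau)$, there is a competitor such that no estimator is correct with probability $2/3$ on both models. This holds even for an estimator that is told the two models and has unlimited time. For known $p,q$ the same is true with $\tau_0$.

\paragraph{(c) The kernel:} For $t>0$ let $K_t=(e^{-td_{rs}})_{r,s\le k}$, and let $\lambda(t)\le1$ be its least eigenvalue. Let $R_t\subseteq[n]$ contain each element independently with probability $1-e^{-t}$. Let $f_R$ be the marginal of $f$ on the coordinates in $R$. Since $x_r$ and $x_s$ agree on $R_t$ with probability $e^{-td_{rs}}$,
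\begin{equation}\label{eq:kernel}
f^\top K_tf=\E\|f_{R_t}\|^2 .
\end{equation}
Lemma~\ref{lem:kernel} below shows that $K_t$ is invertible.

\section{The algorithm}

The core routine, Recover, is given $p$, $q$, an upper bound $k$ on the number of clusters, and an integer
\begin{equation}\label{eq:N}
N\ge C_0nk^2/h,
\end{equation}
where $C_0$ is a large absolute constant. Set
\[
M=N^{64},\qquad J=3+\lceil\log n\rceil,\qquad t_\ell=10^{-4}\,4^{-\ell}h\quad(0\le\ell\le J),\qquad t_*=\tfrac12\ln(1+t_3).
\]
Note that $10^{-7}h\le t_*\le h$. For a real vector $z$ define
\[
\psi_t(z)=\bigotimes_j(1,\sqrt t\,z_j),\qquad\text{so that}\qquad\langle\psi_t(z),\psi_t(z')\rangle=\prod_j(1+tz_jz_j').
\]
These exponentially long vectors are never written down. Recover consists of four procedures.

\underline{Split:} This turns one row into several independent noisy copies of its hidden indicator vector. Given $\alpha_1,\dots,\alpha_I>0$ with sum at most $1/2$, put $q_i=p-\alpha_i(p-q)$, $Q_1=\Ber(p)^{\otimes I}$, $Q_0=\bigotimes_i\Ber(q_i)$, and
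\[
T_1=\frac{(1-q)Q_1-(1-p)Q_0}{p-q},\qquad T_0=\frac{pQ_0-qQ_1}{p-q}.
\]
Replace each entry $a_j$ of the row, independently, by $I$ bits drawn from $T_{a_j}$. Collect the $i$-th bits in a vector $b_i$, and form $\hat x=(b_i-q_i\mathbf 1)/(p-q_i)$. If $\alpha_i=\sqrt{40t/h}$, we call $\hat x$ a \emph{$t$-view} of the row. A \emph{bundle} consists of one $t_\ell$-view for each $0\le\ell\le J$ and one extra $t_3$-view. Every row is split into three bundles, which is allowed because $3(2+\frac18)\sqrt{0.004}<\frac12$. The difference of $t$-views of two different rows is a \emph{difference $t$-view}.

\underline{Compress:} Algorithm~\ref{alg:compress} builds a matrix $\Pi$ with at most $k^2$ orthonormal rows that nearly preserves $\psi_t(x_r-x_s)$ for nearby clusters. It is stored as $U_1,\dots,U_n$, so $\Pi\psi_t(z)$ is computed by $n$ small matrix products. We write $\Pi_\ell$ for the output at $t=t_\ell$.

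\begin{algorithm}[h]
\caption{Compress}\label{alg:compress}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $t$. Set $\Pi^{(0)}=1$ and $B=M^{228}$.
\FOR{$j=1,\dots,n$}
\STATE Define $Y_j(z)=(\Pi^{(j-1)}\otimes I_2)\,\psi_t(z_1,\dots,z_j)$.
\STATE From each of $M^{1400}$ fresh pairs of rows, take two difference $t$-views $\hat z,\hat z'$, using different bundles. Let $\hat S_j$ be the symmetric part of the average of $[Y_j(\hat z)]_B[Y_j(\hat z')]_B^\top$.
\STATE Let the rows of $U_j$ be orthonormal eigenvectors for the $k^2$ largest eigenvalues of $\hat S_j$ (all of them, if there are fewer). Set $\Pi^{(j)}=U_j(\Pi^{(j-1)}\otimes I_2)$.
\ENDFOR
\STATE \textbf{Output:} $\Pi=\Pi^{(n)}$.
\end{algorithmic}
\end{algorithm}

\underline{Features:} For bundles $\cB,\cB'$ of two different rows, let $\hat z_0,\dots,\hat z_J$ and $\hat z_{\rm extra}$ be the differences of their corresponding views. Define
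\[
G=\mathbf 1\big\{\|\Pi_\ell\psi_{t_\ell}(\hat z_\ell)\|\le M\text{ for all }\ell\big\},\qquad
\kappa(\cB,\cB')=G\cdot\big[\Pi_3\psi_{t_3}(\hat z_{\rm extra})\big]_{N^{38}} .
\]
The factor $G$ discards pairs of rows from distant clusters. Take one bundle from each of $M^2$ fresh rows, call these the \emph{anchors}, and let $F(\cB)$ be the concatenation of $\kappa(\cB,\cB')$ over all anchors $\cB'$.

\underline{Score:} For a prefix $y\in\{0,1\}^j$ and $x\in\R^n$, let $d(y,x)=\sum_{i\le j}(y_i+(1-2y_i)x_i)$. For binary $x$ this is the Hamming distance on the first $j$ coordinates. Take a fresh batch of $N^{C}$ rows. For each row let $\cB^1,\cB^2,\cB^3$ be its bundles and $\hat x$ the $t_0$-view in $\cB^3$. Let $\hat F$ be the average of $F(\cB^1)$, and let $\hat H_y$ be $N^{-4}I$ plus the symmetric part of the average of
\[
(1+N^2d(y,\hat x))\,F(\cB^1)F(\cB^2)^\top .
\]
The score of $y$ is $\hat W(y)=\hat F^\top\hat H_y^{-1}\hat F$. The same batch serves for all $y$.

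\begin{algorithm}[h]
\caption{Recover}\label{alg:recover}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rows of $A$, and $k,p,q,N$.
\STATE Compute $\Pi_0,\dots,\Pi_J$ and $F$. Start with a list containing only the empty prefix.
\STATE For $j=1,\dots,n$, extend each listed prefix by $0$ and by $1$, and keep the extensions with $\hat W(y)\ge1/(2N)$. Return nothing if more than $k$ are kept or some $\hat H_y$ is singular.
\STATE \textbf{Output:} the listed strings, as subsets of $[n]$, with their scores.
\end{algorithmic}
\end{algorithm}

Recover uses at most $N^{C_1}$ rows and operations, for an absolute constant $C_1\ge3$. The overall algorithm takes $N=\lfloor(m/2)^{1/C_1}\rfloor$. If $p,q$ are supplied, it runs Recover once, returning nothing if \eqref{eq:N} fails. Otherwise it runs Algorithm~\ref{alg:overall}.

\begin{algorithm}[h]
\caption{The overall algorithm for unknown $p,q$}\label{alg:overall}
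\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$ and $k$.
\STATE For all multiples $0\le\tilde q<\tilde p\le1/2$ of $1/(2nN^{C_1+1})$ for which \eqref{eq:N} holds, run Recover with $\tilde p,\tilde q$ on the first half of the rows. Each run that returns $k$ sets gives a candidate model, with the normalized scores as weights.
\STATE Select a candidate by a Scheff\'e tournament on the other half of the rows.
\STATE \textbf{Output:} the sets of the selected candidate.
\end{algorithmic}
\end{algorithm}

We use the standard guarantee for the tournament \cite{dl,dkam}. Suppose that $L$ distributions can be sampled and evaluated efficiently, and that one of them is within total variation $\varepsilon$ of $P$. Then from $O(\varepsilon^{-2}\log(L/\delta))$ samples of $P$, in time polynomial in this number and $L$, the tournament returns one within $O(\varepsilon)$ of $P$ with probability at least $1-\delta$.

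\section{Main results}

\subsection{The general case}

\begin{thm}[Optimality on every instance]\label{thm:main}
The overall algorithm runs in time polynomial in $m$ and $n$. For every model with $k\ge2$ clusters, if
\[
m\ge(n/\tau)^{C},
\]
then it returns exactly $\{V_1,\dots,V_k\}$ with probability at least $1-m^{-1/C}$. If $p,q$ are supplied, the same holds with $\tau_0$ in place of $\tau$.
\end{thm}

\begin{thm}[A formula for the margin]\label{thm:formula}
For every model with $k\ge2$ clusters, in any dimension $n$,
\[
\big(h\,\wmin\,\lambda(h)\big)^{C}\ \le\ \tau_0\ \le\ \big(h\,\wmin\,\lambda(h)\big)^{1/43}.
\]
\end{thm}

Both theorems rest on a guarantee that treats each cluster separately. Call cluster $s$ \emph{good} if $w_s\ge1/N$ and $(K_{t_*}^{-1})_{ss}\le N$.

\begin{thm}[Recover]\label{thm:recover}
Consider any model with at most $k$ clusters, and assume \eqref{eq:N}. With probability at least $1-1/N$, every set returned by Recover is a true cluster, and every good cluster $s$ is returned with a score within $3N^{-2}$ of $w_s$.
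\end{thm}

\begin{remark}
For known $p,q$, call an estimator \emph{sound} if, on every model with at most $k$ clusters, it lists only true clusters with probability at least $2/3$. Our algorithm is sound for every $m$. Any sound estimator needs $1/(3\tau_0)$ rows to list all $k$ clusters of a given model with probability $2/3$. Thus our algorithm is within a polynomial of the best sound estimator on each instance.
\end{remark}

Theorem~\ref{thm:recover} is derived from the next three lemmas. Call cluster $r$ \emph{heavy} if $w_r\ge M^{-2}$.

\begin{lem}[Split]\label{lem:split}
Split is well defined and runs in polynomial time. Given the labels, all views are independent, and a $t$-view of a row with label $r$ has mean $x_r$ and entries bounded by $1/(40t)$. A difference $t$-view $\hat z$ for labels $r,s$ has independent coordinates and mean $z=x_r-x_s$, with $t\,\var(\hat z_j)\le1/40$ and $t|\hat z_j|\le1/40$. Moreover, for every vector $u$,
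\begin{equation}\label{eq:second}
\E\psi_t(\hat z)=\psi_t(z),\qquad\E\langle u,\psi_t(\hat z)\rangle^2\le e^{2t|z|}\|u\|^2,
\end{equation}
and the same holds for every initial segment of the coordinates.
\end{lem}

\begin{lem}[Compress]\label{lem:compress}
With probability at least $1-1/M$, for all $\ell$ and all heavy $r,s$ with $t_\ell d_{rs}\le64\ln M$,
\[
\|(I-\Pi_\ell^\top\Pi_\ell)\,\psi_{t_\ell}(x_r-x_s)\|\le M^{-65}.
\]
\end{lem}

\begin{lem}[Features]\label{lem:features}
With the matrices $\Pi_\ell$ and the anchors held fixed, let $F_r$ be the mean of $F(\cB)$ for a fresh row with label $r$. With probability at least $1-N^{-2}$, every good $s$ has a vector $v_s$ with
\[
\|v_s\|\le N\qquad\text{and}\qquad\sum_rw_r\big(\langle v_s,F_r\rangle-\delta_{rs}\big)^2\le N^{-6}.
\]
\end{lem}

Two more lemmas connect the kernel with the margin.

\begin{lem}[Kernel]\label{lem:kernel}
\textup{(a)} For $t>0$ and $a\ge1$, we have $\lambda(t)\ge(\lambda(at)/k)^{2a}$.

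\textup{(b)} Let $\eta=1-e^{-t}$ and $\pi=\min\{1,\ln(2k)/\Delta_V\}$. For $k\geq 2$, we have $\lambda(t)\ge\frac1{2k^2}\min\{1,\eta/\pi\}^{2\log k}$.
\end{lem}

\begin{lem}[Erasures; cf.\ \cite{pw,mp}]\label{lem:erasure}
Let $u$ be a distribution on $\{0,1\}^n$, and let $f$ vanish wherever $u$ does. Write $\chi(f,u)=\sum_{u(x)>0}f(x)^2/u(x)$. Then $\|P_f\|_1^2\le\E\,\chi(f_R,u_R)$, where $R=R_{4h}$.
\end{lem}

\subsection{Implications at every separation}

\begin{thm}[Every separation]\label{thm:sep}
For $k\ge2$ and $\Delta\ge1$, let
\[
\Gamma=2+\frac{\log k}{h(\Delta+\log k)} .
\]
\begin{enumerate}
\item[\textup{(a)}] If $p,q$ are supplied, the conclusion of Theorem~\ref{thm:main} holds for every model with $k$ clusters and $\Delta_V\ge\Delta$ as soon as $m\ge(n/\wmin)^C\,\Gamma^{C\log k}$.
\item[\textup{(b)}] If $\Delta\ge C\log k$, the same holds without $p,q$.
\item[\textup{(c)}] Let $k$ be a sufficiently large power of two, and $n\ge10\Delta+2\log k$. For all $p,q$ there are two models with these probabilities, each with at most $k$ equally weighted clusters and $\Delta_V\ge\Delta$, whose families differ and whose row laws are within $\Gamma^{-c\log k}$ in total variation.
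\item[\textup{(d)}] For such $k$ and all $0<q<p\le1/2$, there is a model with $k$ clusters, $\Delta_V\ge\frac15\log k$ and $\tau=0$.
\end{enumerate}
\end{thm}

\begin{remark}
Suppose $n/\wmin\le k^{O(1)}$ and $p,q$ are known. In the worst case, recovery is then polynomial exactly when $h(\Delta_V+\log k)=\Omega(\log k)$, with \emph{any} positive constant. A row carries $O(hn)$ bits about its label, and the models in (c) need only $n=O(\Delta+\log k)$. So for a small constant, Fano's inequality shows that most of their rows cannot be labeled even with the true parameters, yet the sets are found exactly. If instead $h\Delta_V\ge C\log m$, the recovered centers are the true ones, and Bernstein's inequality shows that Mitra's nearest-center assignment also labels all rows correctly with high probability.
\end{remark}

\begin{remark}\label{rem:prefix}
Take $h=1/k$ and $\Delta=k\log k$. The model built from the code $\cC$ in the proof of (c) then has $\Gamma\le3$, so $\tau_0\ge k^{-O(1)}$. Keeping one copy of each code coordinate gives the model for $\Delta=1$, which has $\tau_0\le k^{-\Omega(\log k)}$. This is why our score of a prefix uses features of the whole row.
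\end{remark}

\subsection{Fitting without identifiability}

A tournament over a net of all models fits any B-SBM to accuracy $\varepsilon$ from $\mathrm{poly}(n,k,1/\varepsilon)$ rows. This cannot be made efficient.

\begin{thm}[Fitting is hard]\label{thm:hard}
Suppose an algorithm is given $k,p,q,\varepsilon$ and rows from an arbitrary model with at most $k$ clusters and probabilities $p,q$. Suppose it runs in time $\mathrm{poly}(n,k,1/h,1/\varepsilon)$ and, with probability $2/3$, returns a model with the same $p,q$ and any number of clusters whose row law is within $\varepsilon$ of $P$ in total variation. Then $\mathsf{NP}=\mathsf{RP}$.
\end{thm}

Together, Theorems~\ref{thm:main} and~\ref{thm:hard} give a precise form, for this model, of the thesis that clustering is difficult only when it does not matter \cite{dls}.

\section{Proofs}

We use \eqref{eq:N} throughout to absorb factors of $n$, $k^2$, $J$ and constants into $N$. We also use
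\begin{equation}\label{eq:clip}
\|\E[Y]_B-\E Y\|\le\E\|Y\|^2/B ,
\end{equation}
where the first expectation is that of the clipped vector.

\subsection{Proof of Lemma \ref{lem:split} (Split)}

Both $T_0$ and $T_1$ have total mass one. They are nonnegative because, pointwise,
\[
\frac{Q_0}{Q_1}\ge\prod_i\Big(1-\alpha_i\frac{p-q}p\Big)\ge\frac qp,\qquad
\frac{Q_1}{Q_0}\ge\prod_i\big(1-2\alpha_i(p-q)\big)\ge1-(p-q)\ge\frac{1-p}{1-q}.
\]
Their marginals are explicit, so they can be sampled bit by bit. Since $pT_1+(1-p)T_0=Q_1$ and $qT_1+(1-q)T_0=Q_0$, all the new bits are independent given the label. A coordinate of a $t$-view has the stated mean, and variance at most $1/(2\alpha_i^2h)=1/(80t)$. Its two possible values enclose $0$ and differ by $1/(\alpha_i(p-q))\le1/(\alpha_i^2h)=1/(40t)$. The bounds on $\hat x_j$ and $\hat z_j$ follow.

The first identity in \eqref{eq:second} follows from independence. The matrix $\E\psi_t(\hat z)\psi_t(\hat z)^\top$ is the tensor product of the matrices
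\[
\Sigma_j=\begin{pmatrix}1&\sqrt t\,z_j\\ \sqrt t\,z_j&tz_j^2+t\,\var(\hat z_j)\end{pmatrix}.
\]
If $z_j=0$, then $\|\Sigma_j\|=1$. If $z_j=\pm1$, then $(1+2t)I-\Sigma_j$ has positive diagonal and determinant at least $2t\cdot\frac{39}{40}-t>0$. The tensor product therefore has norm at most $(1+2t)^{|z|}\le e^{2t|z|}$. \qed

\subsection{Proof of Lemma \ref{lem:compress} (Compress)}

Fix $t=t_\ell$ and a step $j$, and condition on the earlier steps. Let $\bar Y_{rs}$ be the mean of $[Y_j(\hat z)]_B$ given labels $r,s$. The two views are independent given the labels and are clipped separately. Hence
\[
S_j:=\E\hat S_j=\sum_{r,s}w_rw_s\bar Y_{rs}\bar Y_{rs}^\top .
\]
This matrix is positive semidefinite of rank at most $k^2$, however much clipping distorts the distant pairs. Also $\E\|\hat S_j-S_j\|_{\rm F}^2\le B^4M^{-1400}=M^{-488}$. By Markov's inequality and a union bound, with probability at least $1-1/M$ we have $\|\hat S_j-S_j\|\le M^{-203}$ for all $j$ and $\ell$. Assume this.

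Let $E_j=I-U_j^\top U_j$. By Weyl's inequality, the discarded eigenvalues of $\hat S_j$ are at most $M^{-203}$. Thus $\|E_jS_jE_j\|\le2M^{-203}$, and for heavy $r,s$ we get $\|E_j\bar Y_{rs}\|^2\le2M^{-199}\le M^{-198}$.

Now let $z=x_r-x_s$ with $t|z|\le64\ln M$. By \eqref{eq:second}, $\E\|Y_j(\hat z)\|^2\le2k^2M^{128}\le M^{129}$. So \eqref{eq:clip} gives $\|\bar Y_{rs}-Y_j(z)\|\le M^{-99}$, and hence $\|E_jY_j(z)\|\le M^{-98}$. Put
\[
e_j=\|\psi_t(z_1,\dots,z_j)\|^2-\|\Pi^{(j)}\psi_t(z_1,\dots,z_j)\|^2 .
\]
Then $e_0=0$ and $e_j=(1+tz_j^2)e_{j-1}+\|E_jY_j(z)\|^2$. The squared residual in the lemma is therefore $e_n\le ne^{t|z|}M^{-196}\le M^{-130}$. \qed

\subsection{Proof of Lemma \ref{lem:features} (Features)}

Condition on the conclusion of Lemma~\ref{lem:compress}. Let $g_{rs}$ and $\kappa_{rs}$ be the means of $G$ and $\kappa(\cB,\cB')$ when the two rows have labels $r$ and $s$.

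\underline{Step 1: the filter.} For equal labels, \eqref{eq:second} and Markov's inequality give $g_{ss}\ge1-(J+1)k^2/M^2\ge1/2$. We claim that
\begin{equation}\label{eq:far}
g_{rs}\le1/M\qquad\text{if $r,s$ are heavy and }t_0d_{rs}>16\ln M .
\end{equation}
Put $z=x_r-x_s$. Since $t_Jn\le1$, some $t=t_\ell$ satisfies $16\ln M<t|z|\le64\ln M$. Write $\hat z=\hat z_\ell$. For a coordinate with $z_j\ne0$, the variable $X_j=tz_j\hat z_j$ has $|X_j|\le1/40$, $\E X_j=t$ and $\E X_j^2\le t/20$. Therefore
\[
\E(1+X_j)^{-1}\le1-\E X_j+2\E X_j^2\le e^{-0.9t}.
\]
By Markov's inequality, $\langle\psi_t(z),\psi_t(\hat z)\rangle=\prod_j(1+X_j)\ge e^{0.8t|z|}$ except with probability $e^{-0.1t|z|}\le M^{-1.6}$. Let $\rho=(I-\Pi_\ell^\top\Pi_\ell)\psi_t(z)$. By \eqref{eq:second}, $|\langle\rho,\psi_t(\hat z)\rangle|\le1$ except with probability $M^{128}M^{-130}$. Outside these two events,
\[
\|\Pi_\ell\psi_t(\hat z)\|\ge\frac{\langle\psi_t(z)-\rho,\psi_t(\hat z)\rangle}{\|\psi_t(z)\|}\ge\frac{e^{0.8t|z|}-1}{e^{0.5t|z|}}>M,
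\]
so $G=0$. This proves \eqref{eq:far}.

\underline{Step 2: interpolation.} Fix a good $s$, and write $\phi_r=\psi_{t_3}(x_r-x_s)$. The vectors $x_r-x_s$ and $x_{r'}-x_s$ have the same sign wherever both are nonzero. Hence
\[
\langle\phi_r,\phi_{r'}\rangle=(1+t_3)^{(d_{rs}+d_{r's}-d_{rr'})/2}.
\]
The Gram matrix of the $\phi_r$ is thus $DK_{t_*}D$, where $D$ is diagonal and $D_{ss}=1$. So there is a vector $\omega$ with $\langle\omega,\phi_r\rangle=\delta_{rs}$ for all $r$, and $\|\omega\|^2=(K_{t_*}^{-1})_{ss}\le N$. Put $u_s=\Pi_3\omega/g_{ss}$. Then $\|u_s\|\le2\sqrt N\le N$, and $|\langle u_s,\kappa\rangle|\le N^{39}$ always. We claim that
\begin{equation}\label{eq:dual}
|\langle u_s,\kappa_{rs}\rangle-\delta_{rs}|\le N^{-4}\qquad\text{for all heavy }r.
\end{equation}
If $t_0d_{rs}>16\ln M$, the left side is at most $N^{39}/M$ by \eqref{eq:far}. Otherwise $t_3d_{rs}\le16\ln N$, so $\E\|\Pi_3\psi_{t_3}(\hat z_{\rm extra})\|^2\le N^{33}$. The extra view is independent of $G$ given the labels. By \eqref{eq:clip}, $\kappa_{rs}=g_{rs}(\Pi_3\phi_r+b)$ with $\|b\|\le N^{-5}$. By Lemma~\ref{lem:compress}, the left side of \eqref{eq:dual} is then at most $2\sqrt N(M^{-65}+N^{-5})\le N^{-4}$.

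\underline{Step 3: the anchors.} By Chernoff's bound, except with probability $N^{-3}$, each good label $s$ is carried by $m_s\ge N^{126}$ anchors. Let $v_s$ equal $u_s/m_s$ in the blocks of those anchors, and zero elsewhere. Then $\|v_s\|\le N$. Given the labels of the anchors, $\langle v_s,F_r\rangle$ is an average of $m_s$ independent variables, each bounded by $N^{39}$ and with mean $\langle u_s,\kappa_{rs}\rangle$. By Chebyshev's inequality, except with probability $k^2N^{-40}$, all these averages are within $N^{-4}$ of their means. The heavy labels then contribute at most $4N^{-8}$ to the sum in the lemma. The other labels contribute at most $kM^{-2}N^{78}$. The total is less than $N^{-6}$. \qed

\subsection{Proof of Theorem \ref{thm:recover} (Recover)}

Condition on the conclusion of Lemma~\ref{lem:features}. By independence of the three bundles given the label, $\hat F$ and $\hat H_y$ have means
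\[
\bar F=\sum_rw_rF_r,\qquad H_y=N^{-4}I+\sum_rw_r\big(1+N^2d(y,x_r)\big)F_rF_r^\top .
\]
Let $W(y)=\bar F^\top H_y^{-1}\bar F$. Every $\hat H_y-N^{-4}I$ is a linear combination, with coefficients at most $N^3$ in absolute value, of the same $n+1$ empirical averages. The averaged statistics have dimension and norm $N^{O(1)}$, and $H_y\succeq N^{-4}I$. By Chebyshev's inequality, a batch of size $N^C$ therefore gives $|\hat W(y)-W(y)|\le N^{-2}$ for all $y$ simultaneously, except with probability $N^{-2}$.

Writing $f_r=\langle v,F_r\rangle$, we have the variational formula
\[
W(y)=\max_v\Big\{\sum_rw_r\Big(2f_r-\big(1+N^2d(y,x_r)\big)f_r^2\Big)-N^{-4}\|v\|^2\Big\}.
\]
Let $w(y)$ be the total weight of the clusters with prefix $y$. Maximizing each summand separately gives
\[
W(y)\le\sum_r\frac{w_r}{1+N^2d(y,x_r)}\le w(y)+N^{-2}.
\]
So only prefixes of true clusters are kept, and there are at most $k$ of each length. Next, let $y$ be a prefix of $x_s$ for a good $s$. Take $v=v_s$ and write $f_r=\delta_{rs}+e_r$. Then
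\[
W(y)\ge w_s-2\sum_rw_r|e_r|-(1+N^2n)\sum_rw_re_r^2-N^{-2}\ge w_s-2N^{-2}.
\]
Hence every prefix of $x_s$ is kept. For $y=x_s$, the two bounds give $|\hat W(x_s)-w_s|\le3N^{-2}$. \qed

\subsection{Proof of Lemma \ref{lem:kernel} (Kernel)}

\underline{Part (a).} We may assume $a>1$. Let $f$ be a unit eigenvector for $\lambda(t)$, and let $\Phi(\zeta)=\sum_{r,s}f_rf_se^{-\zeta d_{rs}}$. Then $|\Phi(\zeta)|\le k$ for $\operatorname{Re}\zeta\ge0$. For $0\le t'\le t$, couple the random sets so that $R_{t'}\subseteq R_t$. By Cauchy--Schwarz, $\|f_{R_{t'}}\|^2\le k\|f_{R_t}\|^2$. So \eqref{eq:kernel} gives $0\le\Phi(t')\le k\lambda(t)$.

The function $\xi\mapsto\Phi(\sqrt{\xi^2+t^2})/k$ is holomorphic and bounded by $1$ on the right half-plane. On the boundary segment $[-it,it]$ it is bounded by $\lambda(t)$. Seen from $\xi=t\sqrt{a^2-1}$, that segment has harmonic measure $\frac2\pi\arcsin\frac1a\ge\frac1{2a}$. The log-modulus of a bounded holomorphic function is at most the Poisson integral of its boundary values. Hence $\lambda(at)\le\Phi(at)\le k\lambda(t)^{1/(2a)}$.

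\underline{Part (b).} For $0<\beta\le1$ let $\Psi_\beta(g)=\sum_{x,y}g(x)g(y)(1-\beta)^{|x-y|}$, and put $\alpha=1+2\log(1/\beta)$. We first show that if $g$ has $k$ nonzero values, then
\begin{equation}\label{eq:sparse}
\Psi_\beta(g)\ge k^{-\alpha}g(x)^2\qquad\text{for every }x .
\end{equation}
We use induction on the dimension, dimension zero being trivial. Since $\Psi_\beta\ge0$, we may assume that $g(x)=1$, and by symmetry that $x=(x',0)$. Let $g_0,g_1$ be the restrictions of $g$ according to the last coordinate. Then
\[
\Psi_\beta(g)=(1-\beta)\Psi_\beta(g_0+g_1)+\beta\Psi_\beta(g_0)+\beta\Psi_\beta(g_1).
\]
Let $g_1$ have $\theta k$ nonzero values, so that $\theta<1$, and let $v=g_1(x')$. The case $\theta=0$ is immediate. Otherwise the induction hypothesis gives
\[
k^\alpha\Psi_\beta(g)\ge(1-\beta)(1+v)^2+\beta(1-\theta)^{-\alpha}+\beta\theta^{-\alpha}v^2 .
\]
If $\theta\ge1/2$, the middle term is at least $\beta2^\alpha\ge1$. If $\theta<1/2$, the right side is at least
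\[
(1-\beta-2|v|)+\beta(1+\theta)+\beta\theta^{-\alpha}v^2\ \ge\ 1+\beta\theta-\theta^\alpha/\beta\ \ge\ 1,
\]
because $\theta^{\alpha-1}\le2^{1-\alpha}=\beta^2$. This proves \eqref{eq:sparse}.

Now let $f\in\R^k$ be a unit vector, and choose $r$ with $f_r^2\ge1/k$. Let $\pi'=\max\{\pi,\eta\}$ and $\beta=\eta/\pi'$. Generate $R_t$ by first sampling a set $R'$ at rate $\pi'$ and then subsampling it at rate $\beta$. By \eqref{eq:kernel}, $f^\top K_tf=\E\Psi_\beta(f_{R'})$. With probability at least $1-k(1-\pi')^{\Delta_V}\ge1/2$, the set $R'$ separates $x_r$ from all other clusters, and then $f_{R'}$ takes the value $f_r$. By \eqref{eq:sparse}, $f^\top K_tf\ge\frac12k^{-1-\alpha}=\frac1{2k^2}\beta^{2\log k}$. \qed

\subsection{Proof of Lemma \ref{lem:erasure} (Erasures)}

By Cauchy--Schwarz, $\|P_f\|_1^2\le\chi(P_f,P_u)$. Put $\eta=1-e^{-4h}$. Let $X\sim\Ber(\beta)$ with $0<\beta<1$, let $Y\sim\Ber(q+(p-q)X)$, and put $\bar p=\E Y$. Since $\bar p\ge\beta p$ and $1-\bar p\ge(1-\beta)(1-q)$, the squared correlation of $X$ and $Y$ is
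\[
\frac{\beta(1-\beta)(p-q)^2}{\bar p(1-\bar p)}\le\frac{(p-q)^2}{p(1-q)}\le\min\{2h,\tfrac12\}\le\eta .
\]
Both variables are binary, so every function $\varphi$ satisfies
\[
\E\big(\E[\varphi(X)\mid Y]\big)^2\le(1-\eta)(\E\varphi(X))^2+\eta\,\E\varphi(X)^2.
\]
This also holds for $\beta\in\{0,1\}$. Let $\mathcal N_j$ apply the noise to coordinate $j$, and let $\mathcal S_j$ sum that coordinate out. Apply the last inequality to $\varphi=f/u$ for each fixed value of the other coordinates, and add the results. This gives
\[
\chi(\mathcal N_jf,\mathcal N_ju)\le(1-\eta)\chi(\mathcal S_jf,\mathcal S_ju)+\eta\,\chi(f,u).
\]
Operators on different coordinates commute. Applying this for $j=1,\dots,n$ yields $\chi(P_f,P_u)\le\E\chi(f_R,u_R)$. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:formula}}

\underline{Step 1: upper bounds on $\tau_0$.} Moving the weight of the lightest cluster to another cluster shows that $\tau_0\le\wmin\le1/k$. Changing one element of one cluster, and merging equal sets if necessary, shows that $\tau_0\le p-q\le\sqrt h$.

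Next let $f$ be a unit eigenvector for $\lambda(4h)$, with its sign chosen so that $\max_rf_r\ge k^{-1/2}$. Lemma~\ref{lem:erasure}, with $u$ uniform on the clusters, and \eqref{eq:kernel} give $\|P_f\|_1^2\le k\lambda(4h)$. Let $b=\min_{f_r>0}w_r/f_r\le\sqrt k$. The vector $w-bf$ is nonnegative and has a zero entry, and $\|P_{w-bf}-P\|_1\le\varepsilon:=k\sqrt{\lambda(4h)}$. If $\varepsilon<1$, normalizing it gives a competitor within total variation $\varepsilon$. In either case $\tau_0\le\varepsilon$, so $\lambda(4h)\ge\tau_0^2/k^2\ge\tau_0^4$. By Lemma~\ref{lem:kernel}(a),
\begin{equation}\label{eq:lam}
\lambda(4h/a)\ge\tau_0^{10a}\qquad(a\ge1).
\end{equation}
In particular $h\wmin\lambda(h)\ge\tau_0^{43}$, which is the upper bound in Theorem~\ref{thm:formula}.

\underline{Step 2: Theorem \ref{thm:main} for known $p,q$.} We have $(K_{t_*}^{-1})_{ss}\le1/\lambda(t_*)$ and $\tau_0\le1/2$. By Step 1, once $N\ge(n/\tau_0)^{C'}$ for a suitable constant $C'$, condition \eqref{eq:N} holds and every cluster is good. Theorem~\ref{thm:recover} applies.

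\underline{Step 3: Theorem \ref{thm:main} for unknown $p,q$.} Let $N\ge(n/\tau)^{C'}$, and let $(\tilde p,\tilde q)$ be a grid point nearest to $(p,q)$. Its value of $h$ is within a factor $2$ of the true one. Consider the model with the true sets and weights and with probabilities $\tilde p,\tilde q$. By Step 1 and \eqref{eq:lam}, for $C'$ large it satisfies \eqref{eq:N} and all its clusters are good. The $N^{C_1}$ rows read by Recover are within total variation $1/N$ of rows from this model.

So with probability at least $1-2/N$, this run returns the true sets with scores accurate to $3N^{-2}$. Its candidate is then within $1/N$ of $P$. Except with probability $1/N$, the tournament selects a model with $k$ clusters at distance $O(1/N)<\tau$ from $P$. By the definition of $\tau$, that model is not a competitor, so it has the true sets.

\underline{Step 4: the lower bound on $\tau_0$.} Write $\lambda=\lambda(h)$, and fix a competitor with the same $p,q$. It has at most $k$ clusters, so it omits some $V_s$. Let $D=\lceil h^{-1}\ln(2k/\lambda)\rceil$. Form a set $S$ by taking $\min\{d_{rr'},D\}$ elements of each $V_r\triangle V_{r'}$, and one element of $V_s\triangle V'$ for each cluster $V'$ of the competitor. Then $|S|\le k^2D+k$.

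Restricting to $S$ keeps the true clusters distinct and changes each entry of $K_h$ by at most $e^{-hD}\le\lambda/(2k)$. The least eigenvalue therefore stays at least $\lambda/2$. By Lemma~\ref{lem:kernel}(a), some $N=(h\wmin\lambda)^{-O(1)}$ satisfies \eqref{eq:N} for the restricted model and makes all its clusters good. By Theorem~\ref{thm:recover}, Recover returns $V_s\cap S$ with probability at least $3/4$ under $P$, and at most $1/4$ under $P'$. Hence $N^{C_1}\TV(P,P')\ge1/2$. \qed

\subsection{Proof of Theorem \ref{thm:sep} (Every separation)}

\underline{Part (a).} In Lemma~\ref{lem:kernel}(b) with $t=h$, we have $\eta\ge h/2$ and $\pi\le4\log k/(\Delta+\log k)$. So $\pi/\eta\le8\Gamma$, and
\begin{equation}\label{eq:Gamma}
\lambda(h)\ge\tfrac1{2k^2}(8\Gamma)^{-2\log k}\ge\Gamma^{-11\log k}.
\end{equation}
Also $1/h\le2n\Gamma$, because $\Delta\le n$. Now apply Theorems~\ref{thm:formula} and~\ref{thm:main}.

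\underline{Part (b).} It suffices to bound $\tau$ from below. We use a quantitative form of the three-block identifiability argument \cite{amr}. Assign the coordinates at random to three blocks. By Chernoff's bound, some assignment leaves every two clusters at distance at least $\Delta/6$ within each block. By \eqref{eq:Gamma} and Lemma~\ref{lem:kernel}(a), some $N=(n\Gamma^{\log k}/\wmin)^{O(1)}$ satisfies \eqref{eq:N} and makes every cluster good on each block.

On block $b$, Lemma~\ref{lem:features} makes the matrix $(\langle v_s,F_r\rangle)_{s,r}$ within $1/2$ of the identity in operator norm. Average the functions $\langle v_s,F\rangle$ over the randomness of Split, and combine them using the inverse of this matrix. We obtain functions $g^b_1,\dots,g^b_k$ of block $b$ of a row, bounded by some $B=N^{O(1)}$, with $\E_{P_{x_r}}g^b_s=\delta_{rs}$.

Let $P'=\sum_{s\le k}w_s'P_s'$ be the row law of any model with at most $k$ clusters, padded with zero weights. Suppose that
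\[
\varepsilon:=\TV(P,P')<\frac{(p-q)\wmin^2}{64k^4B^4}.
\]
We show that this model has the true sets. Let $\mu_r$ and $\mu'_s$ be the means of $P_{x_r}$ and $P'_s$. Put $G^b=(\E_{P'_s}g^b_r)_{r,s}$, $D_j=\operatorname{diag}(\mu_{r,j})_r$ and $D'_j=\operatorname{diag}(\mu'_{s,j})_s$. For $j$ outside block $b$, let $b'$ be the block that is different from $b$ and does not contain $j$. Put $Z=\operatorname{diag}(w')(G^{b'})^\top$. Comparing the means of $g_r^bg_{r'}^{b'}$ and of $a_jg_r^bg_{r'}^{b'}$ under $P$ and $P'$ gives
\[
\|G^bZ-\operatorname{diag}(w)\|\le2kB^2\varepsilon,\qquad\|G^bD_j'Z-D_j\operatorname{diag}(w)\|\le2kB^2\varepsilon .
\]
Since $\|G^b\|,\|Z\|\le kB$, both matrices have least singular value at least $\wmin/(2kB)$. In particular, all $w'_s$ are positive. It also follows that
\[
|G^b_{rs}|\,|\mu'_{s,j}-\mu_{r,j}|\le\|G^bD_j'-D_jG^b\|\le8k^2B^3\varepsilon/\wmin .
\]
The matrix $G^b$ remains invertible when its entries of absolute value below $\wmin/(4k^2B)$ are set to zero. So there is a permutation $\sigma_b$ with $|G^b_{r,\sigma_b(r)}|\ge\wmin/(4k^2B)$ for all $r$. Consequently $|\mu'_{\sigma_b(r),j}-\mu_{r,j}|<(p-q)/2$ for all $j$ outside block $b$.

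The true clusters are distinct on block $3$, which forces $\sigma_1=\sigma_2$. Hence, for all $r$ and $j$, we have $\mu'_{\sigma_1(r),j}>(p+q)/2$ exactly when $j\in V_r$. Both cases occur because $k\ge2$. So $(p+q)/2$ separates the two edge probabilities of the second model, and its sets are the $V_r$. This proves $\tau\ge N^{-O(1)}$, and Theorem~\ref{thm:main} applies.

\underline{Part (c).} Let $k=2^d$. A uniformly random $d$-dimensional subspace $\cC\subset\mathbb F_2^{2d}$ contains a given nonzero word with probability at most $2^{-d}$, and so does $\cC^\perp$. At most $2^{0.94d}$ words have weight below $d/5$. So for large $d$ we may fix $\cC$ such that $\cC$ and $\cC^\perp$ have minimum distance at least $d/5$, and $\mathbf 1\notin\cC$.

Repeat each coordinate $b=\lceil5\Delta/d\rceil$ times, and pad with zeros to length $n$. Each coset of $\cC$, with equal weights, becomes a model with $\Delta_V\ge\Delta$. Let $u$ be uniform on all $2^{2d}$ repeated words, and let $f$ be the uniform distribution on a coset minus $u$. By Parseval's identity, $\chi(f_R,u_R)$ counts the nonzero words of $\cC^\perp$ such that $R$ contains a copy of every coordinate in their support. If $4hb\le1$, Lemma~\ref{lem:erasure} gives $\|P_f\|_1^2\le2^d(4hb)^{d/5}$.

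Two different cosets therefore have row laws within total variation $(128hb)^{d/10}$. Since $hb\le5/(\Gamma-2)$, this is at most $\Gamma^{-d/20}$ once $\Gamma$ exceeds an absolute constant. For smaller $\Gamma$, compare $\cC$ with $\cC$ minus one word. The distance is then at most $1/k\le\Gamma^{-c\log k}$.

\underline{Part (d).} Use the same code with $n=2d$. Let $\nu_0=\Ber(q)$ and $\nu_1=\frac qp\Ber(p)$, as measures on $\{0,1\}$. The MacWilliams identity, obtained by expanding the right side and summing characters, reads
\[
\sum_{x\in\cC}\bigotimes_j\nu_{x_j}=2^{-d}\sum_{y\in\cC^\perp}\bigotimes_j\big(\nu_0+(-1)^{y_j}\nu_1\big).
\]
Here $\nu_0+\nu_1$ is a positive multiple of $\Ber(\frac{2pq}{p+q})$, and $\nu_0-\nu_1$ is a positive multiple of $\Ber(0)$. After normalization, the left side is a model with clusters $\cC$ and probabilities $p,q$. The right side is a model with clusters $\mathbf 1+\cC^\perp$ and probabilities $\frac{2pq}{p+q},0$. Both have $k$ clusters, and the families differ because $\mathbf 1\notin\cC$. \qed

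\subsection{Proof of Theorem \ref{thm:hard} (Fitting is hard)}

Let the algorithm run in time $(nk/(h\varepsilon))^{e}$ for an integer $e\ge1$, and put $D=6e$. We use it to solve systems of quadratic equations over $\mathbb F_2$, which is an NP-complete problem. As in \cite{isw}, we hide a solution from low-order marginals by secret sharing.

\underline{Step 1: moments that can be computed without a solution.} Give each unknown $\xi_i$ shares $s_{i,1},\dots,s_{i,2D+1}\in\{0,1\}$. Write equation $l$ as ``polynomial $=0$'' with coefficients in $\{0,1\}$, and substitute the integer sum $\sum_js_{i,j}$ for $\xi_i$. This gives a polynomial $E_l(s)$ of degree at most two with nonnegative integer coefficients. Add a vector $y_l$ of $T=\max\{D,\max_{l'}E_{l'}(\mathbf 1)\}$ bits for each equation. Let $x=(s,y)\in\{0,1\}^n$, and let $\Lambda$ be the multilinear form of
\[
\sum_l\big(E_l(s)-2|y_l|\big)^2 .
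\]
It has degree at most $4$, and its coefficients have absolute sum at most $9n^2$. On the cube its values are nonnegative integers, and any zero yields a solution of the system.

Suppose that $\xi$ is a solution. Choose $s$ uniformly subject to $\sum_js_{i,j}\equiv\xi_i\pmod2$. Then choose the $y_l$ independently, each uniformly among vectors of weight $E_l(s)/2$. This makes $\Lambda(x)=0$. Given $s$, a product of $a$ distinct bits of $y_l$ has mean $\prod_{i=0}^{a-1}\frac{E_l(s)/2-i}{T-i}$. So every moment of $x$ of degree at most $D$ is the mean of an explicit polynomial in $s$ of degree at most $2D$. Any $2D$ shares are independent and uniform. These moments can therefore be computed in polynomial time without knowing $\xi$. By Carath\'eodory's theorem, they are also the moments of a distribution $w$ on at most $k=(n+1)^D$ points.

\underline{Step 2: simulating the rows.} Take $p=1/2$ and $q=1/2-\mu$ with $2n\mu\le1/2$, so that $h=2\mu^2$. Then
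\[
P_w(a)=2^{-n}\sum_{S\subseteq[n]}(2\mu)^{|S|}(-1)^{\sum_{j\in S}a_j}\,\E_w\prod_{j\in S}(1-x_j).
\]
Keeping only the terms with $|S|\le D$ gives a computable probability distribution $\tilde P\le2^{1-n}$, which can be sampled by rejection. It satisfies $\TV(P_w,\tilde P)\le(2n\mu)^{D+1}$. Put $\varepsilon=\mu^4/(20n^2)$. The algorithm reads at most $n^{O(1)}\mu^{-D}$ rows, where the implied constant depends only on $e$. For $\mu=n^{-C'}$ with $C'$ large in terms of $e$, feeding it rows from $\tilde P$ changes its output law by at most $1/10$. The simulation takes polynomial time.

\underline{Step 3: reading off a solution.} With probability at least $1/2$, the algorithm returns $w'$ with $\TV(P_{w'},P_w)\le\varepsilon$. Since $\Lambda$ is multilinear, the statistic $\Lambda((a-q\mathbf 1)/\mu)$ has mean $\Lambda(x)$ under $P_x$. It is bounded by $9n^2\mu^{-4}$. Hence
\[
\E_{w'}\Lambda\le\E_w\Lambda+18n^2\mu^{-4}\varepsilon<1 ,
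\]
so some returned cluster is a zero of $\Lambda$. On an arbitrary system we run this procedure with a polynomial time limit, and accept only if it produces a zero of $\Lambda$. This is an $\mathsf{RP}$ algorithm. \qed

\begin{thebibliography}{99}\small
\bibitem{amr} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 2009.
\bibitem{bbh} M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. \emph{COLT}, 2019.
\bibitem{cv} A. Carpentier and N. Verzelen. Low-degree polynomials lower bounds for clustering in small dimension. arXiv:2610.37272, 2026.
\bibitem{cm} S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.
\bibitem{dls} A. Daniely, N. Linial and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.
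\bibitem{dkam} C. Daskalakis and G. Kamath. Faster and sample near-optimal algorithms for proper learning mixtures of Gaussians. \emph{COLT}, 2014.
\bibitem{dst} A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016.
\bibitem{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{dk} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
\bibitem{dodao} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
\bibitem{drwy} Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. \emph{ITCS}, 2012.
\bibitem{hl} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem{isw} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
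\bibitem{kss} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem{liuli} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem{lz} S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. \emph{STOC}, 2015.
\bibitem{mp} A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem{mcsherry} F. McSherry. Spectral partitioning of random graphs. \emph{FOCS}, 2001.
\bibitem{mitra} P. Mitra. \emph{Clustering Algorithms for Random and Pseudo-random Structures}. PhD thesis, Yale University, 2008. See also: A simple algorithm for clustering discrete distributions, arXiv:2604.23512.
\bibitem{ms} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
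\bibitem{nst} M. Ndaoud, S. Sigalla and A. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. \emph{IEEE Transactions on Information Theory}, 2022.
\bibitem{neumann} S. Neumann. Bipartite stochastic block models with tiny clusters. \emph{NeurIPS}, 2018.
\bibitem{pw} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.
\bibitem{seif} M. Seif and Y. Chen. Clustering mixtures of discrete distributions: a note on Mitra's algorithm. arXiv:2405.19559, 2024.
\bibitem{wy} A. Wigderson and A. Yehudayoff. Population recovery and partial identification. \emph{FOCS}, 2012.
\bibitem{zhou} Z. Zhou and A. Amini. Optimal bipartite network clustering. \emph{Journal of Machine Learning Research}, 2020.
\end{thebibliography}

\end{document}
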